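\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[A phase transition for $k$-Hadamard matrices]{A phase transition in the Donoho--Stark uncertainty principle for non-special $k$-Hadamard matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{42A38, 15B34, 15A60, 94A12}
\keywords{Uncertainty principles, $k$-Hadamard matrices, approximate support, phase transition}

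\begin{abstract}
Ayoush recently showed that for $p>1$ no function of $k$ tending to infinity bounds from below the product of the $\ell^p$-approximate support sizes of $v$ and $Av$, when $A$ is a general $k$-Hadamard matrix. We ask what the bound is once the number $n$ of rows of $A$ is known, and we determine it for all $1\le k\le n$, up to factors depending only on $p$ and on the errors $\ve,\eta$. For $1<p<2$ and fixed $k/n$, the least product has order $n^{2-p}$ if $k/n<1/2$ and order $n$ if $k/n>1/2$. In between there is a critical window of width $\sqrt n$, in which a third exponent appears when $p<3/2$. For $p=2$ and $\ve^2+\eta^2<1$ the order is $1+(k-\kappa_*n)_+^2/n$, with an explicit threshold $\kappa_*(\ve,\eta)>1/2$. The proofs combine a sharp estimate for the spectral norm of a $k$-Hadamard matrix with a construction of nearly extremal matrices of every large order.
\end{abstract}

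\maketitle

\section{Introduction}

Donoho and Stark \cite{DS} proved that a non-zero function $f$ on $\Z_n$ satisfies $\abs{\supp f}\,\abs{\supp\widehat f}\ge n$, and that a bound of the same order survives when a small part of the energy of $f$ and of $\widehat f$ is discarded. Wigderson and Wigderson \cite{WW} extended both statements far beyond the Fourier transform. We recall the two notions needed to state their results.

\begin{definition}
Let $1\le p<\infty$ and $\ve\in[0,1]$. A non-zero vector $v$ is \emph{$(p,\ve)$-supported} on a set $E$ of coordinates if $\norm{v\one_{E^c}}_p\le\ve\norm v_p$. The least size of such a set is denoted by $\abs{\supp^p_\ve(v)}$.
\end{definition}

\begin{definition}
A matrix $A\in\C^{n\times d}$ is \emph{$k$-Hadamard} if its entries have modulus at most $1$, $A^*A$ is invertible, and $\norm{(A^*A)^{-1}}_{\infty\to\infty}\le1/k$. It is \emph{special} if in addition $d=n$ and $A^*A=kI$.
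\end{definition}

By Theorem 3.17 in \cite{WW}, every $k$-Hadamard matrix satisfies
\begin{equation}\label{eq:WW}
\abs{\supp^1_\ve(v)}\,\abs{\supp^1_\eta(Av)}\ \ge\ k(1-\ve)(1-\eta).
\end{equation}
For special matrices and $\ve+\eta\le1$, the corresponding $\ell^p$ product is at least $k(1-\ve-\eta)^p$. This is Theorem 3.20 in \cite{WW} for $p=2$ (see \cite{HLW} for a non-commutative version), and a theorem of Ayoush \cite{Ay} for $1<p<2$. Ayoush also proved that speciality cannot simply be dropped: for each $p>1$ there are $k$-Hadamard matrices with $k\to\infty$ for which the product equals $1$ while $\ve,\eta\to0$.

A $k$-Hadamard matrix with $n$ rows always has $k\le n$, and in the sequences used in \cite{Ay} the ratio $k/n$ tends to zero. One may therefore ask whether a large value of $k/n$ can replace speciality, and how much of the principle is left for a given pair $(n,k)$.

\begin{definition}
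Fix $\ve,\eta\in(0,1)$. For an integer $n$ and a real $k\in[1,n]$ put
\[
D_p(n,k)=\min\ \abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)},
\]
where $A$ runs over all $k$-Hadamard matrices with $n$ rows and $v\neq0$.
\end{definition}

We determine the order of $D_p(n,k)$. The answer depends on the position of $k$ relative to $n/2$, through the function
\begin{equation}\label{eq:tau}
\tau(n,k)=
\begin{cases}
n/\Delta&\text{if }\Delta\ge\sqrt n,\\
\sqrt n&\text{if }\abs\Delta\le\sqrt n,\\
\abs\Delta&\text{if }\Delta\le-\sqrt n,
\end{cases}
\qquad\text{where }\Delta=k-\frac n2 .
\end{equation}

\begin{thm}\label{thm:p}
Let $1<p<2$ and $\ve,\eta\in(0,1)$. Then for all $1\le k\le n$,
\[
D_p(n,k)\ \asymp\ 1+\frac{k}{n^{p-1}}+\frac{k}{\tau(n,k)^{(p-1)/(2-p)}},
\]
with implied constants depending only on $p,\ve,\eta$.
\end{thm}

In particular, for fixed $\kappa\in(0,1]$ and $n\to\infty$,
\[
D_p(n,\kappa n)\ \asymp\
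\begin{cases}
n^{2-p}&\text{if }\kappa<\frac12,\ \text{ or }\kappa=\frac12\text{ and }p\ge\frac32,\\
n^{(5-3p)/(4-2p)}&\text{if }\kappa=\frac12\text{ and }p\le\frac32,\\
n&\text{if }\kappa>\frac12 .
\end{cases}
\]
Thus every $0.51n$-Hadamard matrix of order $n$ obeys the Donoho--Stark principle up to a constant, whereas some $0.5n$-Hadamard matrices miss it by a power of $n$. In the Euclidean case the jump is from a bounded product to a linear one, and its location moves with the errors.

\begin{thm}\label{thm:two}
Let $\ve,\eta>0$ with $\ve^2+\eta^2<1$, and put
\[
\kappa_*=\frac12\Bigl(1+\frac{\ve^2\eta^2}{(1-\ve^2)(1-\eta^2)}\Bigr)\in\Bigl(\frac12,1\Bigr).
\]
Then for all $1\le k\le n$,
\[
D_2(n,k)\ \asymp\ 1+\frac{(k-\kappa_*n)_+^2}{n},
\]
with implied constants depending only on $\ve,\eta$.
\end{thm}

All our examples are square, so both theorems remain true if only square matrices are allowed in the definition of $D_p$.

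Uncertainty principles for non-orthogonal bases and frames have been studied before. The estimates of \cite{SKPB} concern $\ell^1$-concentration, and the Euclidean ones of \cite{GJ} and \cite{WDL} take both Riesz (or frame) bounds as data. The definition of a $k$-Hadamard matrix immediately gives a lower Riesz bound. The source of the transition is that it also constrains the upper one.

\begin{thm}\label{thm:norm}
Let $A$ be a $k$-Hadamard matrix with $n\ge2$ rows.
\begin{enumerate}
\item[(i)] If $k>n/2$, then $\norm A_{2\to2}^2\le nk/(2k-n)$.
\item[(ii)] If $\norm A_{2\to2}^2=n+(n-1)\beta$ with $\beta\ge0$, then
\begin{equation}\label{eq:sharp}
k\ \le\ \frac{(n-\beta)\bigl(n+(n-1)\beta\bigr)}{n+(2n-3)\beta}.
\end{equation}
If $A$ is square and $A^*A=(n-\beta)I+\beta\one\one^{\!\top}$, then the largest possible $k$ gives equality.
\end{enumerate}
Moreover, for all $1\le k\le n$ the maximum of $\norm A_{2\to2}^2$ over $k$-Hadamard matrices with $n$ rows lies between $c\,n\tau(n,k)$ and $4n\tau(n,k)$, where $c>0$ is absolute.
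\end{thm}

The lower bounds for $D_p$ follow from Theorem~\ref{thm:norm} by arguments in the style of \cite{DS} and \cite{WW}. Most of the work goes into the examples, since inside the critical window we can afford to lose only $O(\sqrt n)$ in the value of $k$. They are constructed in Section~\ref{sec:constr}. Theorems~\ref{thm:norm}, \ref{thm:p} and \ref{thm:two} are proved in Sections~\ref{sec:norm}, \ref{sec:p} and \ref{sec:two}, respectively. The last section compares our results with the examples of \cite{Ay} and treats the remaining values of the parameters.

\section{Notation and preliminaries}

We write $[n]=\{0,\dots,n-1\}$, and $v[E]$ for the restriction of $v$ to $E$. For a matrix, the same notation selects the rows in $E$. The all-ones vector is $\one$, or $\one_M$ if its length $M$ has to be shown, and $\one_E$ is the indicator of a set $E$. Unless stated otherwise, constants implied by $\lesssim$ and $\asymp$ depend at most on $p,\ve,\eta$. For a $k$-Hadamard matrix $A$ we put
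\[
G=A^*A,\qquad\Lambda=\norm A_{2\to2}^2 .
\]
Since $G$ is invertible, $A$ has no more columns than rows.

The Fourier matrix $\F_N=(e^{-2\pi ijl/N})_{j,l\in[N]}$ is $k$-Hadamard for all $k\le N$. Testing $\F_n$ on $e_0$ gives
\begin{equation}\label{eq:trivial}
1\le D_p(n,k)\le n .
\end{equation}

We also need an $N\times N$ matrix $K_N$ with entries of modulus $1$ such that
\begin{equation}\label{eq:K}
K_N^*K_N=NI,\qquad K_N\one=\sqrt N\,\one,\qquad\one^{\!\top}K_N=\sqrt N\,\one^{\!\top}.
\end{equation}
The classical chirp $j\mapsto e^{\pi ij(j+N)/N}$ is $N$-periodic and orthogonal to its non-trivial cyclic shifts. Its circulant matrix is therefore $\sqrt N$ times a unitary matrix, and $\one$ is a left and a right eigenvector with the same eigenvalue. A suitable unimodular multiple of it satisfies \eqref{eq:K}.

The next lemma is the usual Hausdorff--Young argument (cf.\ Proposition 3.24 in \cite{WW}), with a left inverse in place of the adjoint.

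\begin{lem}\label{lem:HY}
Let $A$ be $k$-Hadamard with $n$ rows, let $B=G^{-1}A^*$, and let $1\le p\le2$, with conjugate exponent $p'$. Then $BA=I$ and
\[
\norm B_{p\to p'}\le k^{-1/p},\qquad\norm A_{p\to p'}\le\Lambda^{1/p'},\qquad\norm A_{p\to\infty}\le n^{1/p'} .
\]
\end{lem}

\begin{proof}
We have $\norm B_{1\to\infty}\le\norm{G^{-1}}_{\infty\to\infty}\norm{A^*}_{1\to\infty}\le1/k$. The matrix $BB^*=G^{-1}$ has spectral radius at most $1/k$, so $\norm B_{2\to2}\le k^{-1/2}$. The first two bounds now follow from the Riesz--Thorin theorem. The third is H\"older's inequality applied to each row.
\end{proof}

\section{The construction}\label{sec:constr}

We want a matrix that sends a flat vector to a long vector supported on only $t$ rows. To this end we fill these rows with a constant on a fixed proportion of the columns. Such columns have to be almost unimodular, because they determine $k$. The other columns only have to span the orthogonal complement, and there we have some room.

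\subsection{Building blocks}

Fix an integer $q\ge1$ and let $n\ge5(q+1)$. Call an integer $t\in[1,n/4]$ \emph{admissible} if $q\mid t$ and $q+1\mid n-t$. By the Chinese remainder theorem, every closed subinterval of $[1,n/4]$ of length $q(q+1)$ contains an admissible number. For admissible $t$ write
\[
t=qr,\qquad m=n-t=(q+1)M,\qquad N=M+r .
\]
Then $n=M+qN\le(q+1)N$. Put
\[
\Sigma=[t],\qquad z=t^{-1/2}\one_\Sigma\in\C^n,\qquad u=M^{-1/2}\one_M .
\]

\begin{lem}\label{lem:blocks}
There are $U\in\C^{n\times M}$ and $W\in\C^{n\times qN}$ with the following properties.
\begin{enumerate}
\item[(i)] $U^*U=m(I-uu^*)$ and $W^*W=qN\,I$. The range of $U$, the range of $W$ and the vector $z$ are mutually orthogonal.
\item[(ii)] $U[\Sigma]=0$. The entries of $U$ have modulus at most $1+M^{-1/2}$, and those of $W$ at most $1+q^{-1/2}$.
\item[(iii)] For $1<p\le2$ and $1\le s\le N$ we have $\norm{W\one_{[s]}}_p^p\le C_{p,q}\,ns^{p-1}$.
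\end{enumerate}
\end{lem}

\begin{proof}
From $t\le m/3$ we get $r\le2M/3$, that is, $r\le2N/5$. As $N\ge5$, there is a set $\Omega$ of $r$ integers in $[N/4,3N/4]$. Let $\Phi$ be $\F_{q+1}$ with its zeroth column deleted, and define
\[
U_0=\begin{pmatrix}0\\ \one_{q+1}\otimes K_M\end{pmatrix},\qquad
W_0=\begin{pmatrix}K_q\otimes\F_N[\Omega]\\[2pt] \sqrt{\frac q{q+1}}\ \Phi\otimes\F_N[\Omega^c]\end{pmatrix}.
\]
The upper blocks have $t$ rows and the lower ones have $m$ rows. Since $\Phi^*\Phi=(q+1)I$ and $\Phi^*\one=0$,
\[
U_0^*U_0=mI,\qquad W_0^*W_0=qI_q\otimes\F_N^*\F_N=qN\,I,\qquad U_0^*W_0=0 .
\]
By \eqref{eq:K}, $U_0u=\one_{\Sigma^c}$. Let $y=m^{-1/2}\one_{\Sigma^c}$, and let $Q=I-(y-z)(y-z)^*$ be the reflection exchanging the orthonormal vectors $y$ and $z$. Using $y^*W_0=0$, set
\begin{equation}\label{eq:UW}
U=U_0(I-uu^*)=U_0-\one_{\Sigma^c}u^*,\qquad W=QW_0=W_0+(y-z)z^*W_0 .
\end{equation}

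(i) The two Gram matrices are read off from \eqref{eq:UW}. The range of $U$, the range of $W_0$ and $y$ are mutually orthogonal. The range of $U$ is orthogonal to $z$ as well, so $QU=U$. Applying $Q$ gives the claim.

(ii) The statements about $U$ are clear. By \eqref{eq:K}, the entries of
\[
z^*W_0=t^{-1/2}(\one^{\!\top}K_q)\otimes(\one^{\!\top}\F_N[\Omega])
\]
have modulus at most $t^{-1/2}\sqrt q\,r=\sqrt r$. Since $\norm{y-z}_\infty=t^{-1/2}$, the entries of $W-W_0$ have modulus at most $\sqrt{r/t}=q^{-1/2}$.

(iii) In $\C^q\otimes\C^N$ our vector is $e_0\otimes\one_{[s]}$. The Dirichlet kernel $h=\F_N\one_{[s]}$ satisfies $\abs{h_j}\le\min\{s,\abs{\sin(\pi j/N)}^{-1}\}$. As $p>1$, this gives
\[
\norm h_p^p\le\frac{3N}s\,s^p+2\sum_{j>N/s}\Bigl(\frac N{2j}\Bigr)^p\le C_pNs^{p-1},
\]
and $\norm{W_0\one_{[s]}}_p^p\le(q+1)\norm h_p^p$. On $\Omega$ we have $\abs{h_j}\le\sqrt2$, so $\abs{z^*W_0\one_{[s]}}\le\sqrt{2t}$. Together with $\norm{y-z}_p\le\sqrt2\,n^{1/p-1/2}$ and $t\le n/4$, this yields $\norm{(W-W_0)\one_{[s]}}_p\le n^{1/p}$.
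\end{proof}

\subsection{The matrices}

For $m\le L\le tM$ and $a,b>0$ consider the square matrix
\begin{equation}\label{eq:family}
A(L,a,b)=\Bigl(\ a\bigl(U+\sqrt L\,zu^*\bigr)\ \Big|\ bW\ \Bigr).
\end{equation}
The matrix $\sqrt L\,zu^*$ vanishes outside the rows in $\Sigma$, and its entries are at most $1$. By Lemma~\ref{lem:blocks}(i), the Gram matrix $G$ of \eqref{eq:family} is block diagonal, with blocks $a^2\bigl(m(I-uu^*)+Luu^*\bigr)$ and $b^2qN\,I$. The inverse of the first block is $(a^2m)^{-1}\bigl(I-(1-m/L)uu^*\bigr)$, and $\norm{uu^*}_{\infty\to\infty}=1$. Hence
\begin{equation}\label{eq:invgram}
\norm{G^{-1}}_{\infty\to\infty}\le\max\Bigl\{\frac{2-m/L}{a^2m},\ \frac1{b^2qN}\Bigr\}.
\end{equation}

Until Section~\ref{sec:two} we take $q=16$, so that $q(q+1)=272$. For admissible $t\ge17$ put
\[
A_{n,t}=A\bigl(tM,\ (1+M^{-1/2})^{-1},\ \tfrac45\bigr),\qquad g=(\one_M,0)\in\C^n .
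\]
Then $A_{n,t}g=aM\one_\Sigma$, where $a\ge\frac12$ and $M\ge3n/68$. Therefore, for $1\le p\le2$,
\begin{equation}\label{eq:g}
\abs{\supp(A_{n,t}g)}=t,\qquad\frac{\norm{A_{n,t}g}_p^p}{\norm g_p^p}\gtrsim tn^{p-1},
\end{equation}
with an absolute constant.

\begin{lem}\label{lem:k}
The matrix $A_{n,t}$ is $k$-Hadamard whenever
\begin{equation}\label{eq:kbound}
0<k\le\min\Bigl\{\frac{3n}5,\ \frac n2+\frac{2n}t-\frac t2-9\sqrt n\Bigr\}.
\end{equation}
In particular, this holds if $17\le t\le\tau(n,k)/20$.
\end{lem}

\begin{proof}
The entries have modulus at most $1$ by Lemma~\ref{lem:blocks}(ii). In \eqref{eq:invgram} we have $b^2qN\ge\frac{16}{25}\cdot\frac{16}{17}n>\frac35n$ and $m/L=17/t$. Moreover,
\[
\frac{a^2m}{2-17/t}\ge\frac m2\Bigl(1+\frac8t\Bigr)\Bigl(1-\frac2{\sqrt M}\Bigr)\ge\frac m2+\frac{4m}t-2\sqrt{17m}.
\]
Since $m=n-t\ge n/2$, the first claim follows.

Now let $17\le t\le\tau/20$, where $\tau=\tau(n,k)$. If $k>3n/5$ then $\tau\le n/\Delta<10$, which is impossible. It remains to check that
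\[
\frac{40n}\tau-\frac\tau{40}-9\sqrt n\ \ge\ \Delta .
\]
If $\Delta\ge-\sqrt n$, this follows from $\tau\le\sqrt n$ and $n/\tau=\max\{\Delta,\sqrt n\}$. Otherwise $\Delta=-\tau$, and $40n/\tau+39\tau/40\ge2\sqrt{39n}>9\sqrt n$.
\end{proof}

\section{Proof of Theorem \ref{thm:norm}}\label{sec:norm}

We apply Gershgorin's argument to $G^{-1}$, at the coordinate where the top eigenvector of $G$ is largest. We then separate the top eigenvalue and treat the others by convexity, much as in the Koolen--Moulton bound \cite{KM} for the energy of a graph.

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Put $H=G^{-1}$. Let $f$ be a unit vector with $Gf=\Lambda f$, and let $i$ maximize $\abs{f_i}$, so that $\abs{f_i}^2\ge1/n$. The $i$th coordinate of $Hf=f/\Lambda$ gives
\[
H_{ii}-\frac1\Lambda\le\sum_{j\neq i}\abs{H_{ij}}\le\frac1k-H_{ii},
\]
that is,
\begin{equation}\label{eq:gersh}
\frac1k\ \ge\ 2H_{ii}-\frac1\Lambda .
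\end{equation}
Let $\mu$ be the spectral measure of $G$ at $e_i$. It is a probability measure on $(0,\Lambda]$ with
\[
\int\lambda\,d\mu=G_{ii}\le n,\qquad\int\lambda^{-1}d\mu=H_{ii},\qquad\mu(\{\Lambda\})\ge\frac1n .
\]
Jensen's inequality gives $H_{ii}\ge1/n$, and (i) follows from \eqref{eq:gersh}.

For (ii), write $\mu=\frac1n\delta_\Lambda+\frac{n-1}n\nu$. Then $\nu$ is a probability measure with mean at most $(n^2-\Lambda)/(n-1)=n-\beta$; in particular $\beta<n$. By Jensen's inequality for $\nu$,
\[
H_{ii}\ge\frac1{n\Lambda}+\frac{n-1}{n(n-\beta)} .
\]
Inserting this into \eqref{eq:gersh} we obtain
\[
\frac1k\ge\frac{2(n-1)}{n(n-\beta)}-\frac{n-2}{n\Lambda}=\frac{n+(2n-3)\beta}{(n-\beta)\Lambda},
\]
which is \eqref{eq:sharp}. If $G=(n-\beta)I+\beta\one\one^{\!\top}$ has order $n$, then $H=(n-\beta)^{-1}(I-\beta\Lambda^{-1}\one\one^{\!\top})$, and each row of $H$ has $\ell^1$ norm equal to the last fraction.

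Next we show that $\Lambda\le4n\tau$, where $\tau=\tau(n,k)\ge1$. This is trivial if $\Lambda\le n$, and also if $n\le2$, since $\Lambda\le n^2$. Otherwise $\beta>0$ and $2n-3\ge n$, and \eqref{eq:sharp} can be rewritten as
\[
2\Delta\le\frac{n^2-\beta^2}{n+(2n-3)\beta}-\beta\le\frac n{1+\beta}-\beta .
\]
If $\Delta\ge\sqrt n$, this gives $1+\beta\le n/(2\Delta)\le\tau$. If $\Delta<\sqrt n$, then $\tau=\max\{\sqrt n,-\Delta\}$, and either $1+\beta\le\sqrt n$ or $1+\beta\le1+\sqrt n-2\Delta$. In all cases $\Lambda\le n(1+\beta)\le4n\tau$.

Finally we show that the order $n\tau$ is attained. If $\tau<12000$, take $\F_n$. Otherwise $\tau\le n/2$, and there is an admissible $t\in[\tau/40,\tau/20]$. By Lemma~\ref{lem:k} the matrix $A_{n,t}$ is $k$-Hadamard, and by \eqref{eq:g} with $p=2$ its squared norm is at least $cn\tau$.
\end{proof}

\section{Proof of Theorem \ref{thm:p}}\label{sec:p}

In this section $1<p<2$, $\gamma=\frac{p-1}{2-p}$ and $\tau=\tau(n,k)$.

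\subsection{The lower bound}

\begin{prop}\label{prop:lower}
Let $A$ be $k$-Hadamard with $n$ rows. Suppose that $v\neq0$ is $(p,\ve)$-supported on a set of size $s$, and that $Av$ is $(p,\eta)$-supported on a set of size $t$. Then, with $\vartheta=(1-\ve^p)(1-\eta^p)$,
\[
st\ge\vartheta\,kn^{1-p}\qquad\text{and}\qquad st\ge\vartheta^{1/(2-p)}\,k\,(k/\Lambda)^{\gamma}.
\]
\end{prop}

\begin{proof}
Put $w=Av$, so that $v=Bw$. H\"older's inequality on the two sets and Lemma~\ref{lem:HY} give
\begin{align*}
(1-\ve^p)\norm v_p^p&\le s^{2-p}\norm v_{p'}^p\le s^{2-p}k^{-1}\norm w_p^p,\\
(1-\eta^p)\norm w_p^p&\le t\norm w_\infty^p\le tn^{p-1}\norm v_p^p,\\
(1-\eta^p)\norm w_p^p&\le t^{2-p}\norm w_{p'}^p\le t^{2-p}\Lambda^{p-1}\norm v_p^p .
\end{align*}
Multiplying the first two lines and using $s^{2-p}\le s$ gives the first claim. Multiplying the first and the third gives the second claim, because $1/(2-p)=1+\gamma$.
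\end{proof}

\begin{remark}
Combined with Theorem~\ref{thm:norm}(i), this is an explicit principle that needs no speciality: for $k>n/2$,
\[
\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}\ge k\Bigl[(1-\ve^p)(1-\eta^p)\Bigl(\frac{2k}n-1\Bigr)^{p-1}\Bigr]^{\frac1{2-p}} .
\]
As $p\to1$ the right-hand side tends to that of \eqref{eq:WW}.
\end{remark}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:p}]
By \eqref{eq:trivial} and Proposition~\ref{prop:lower}, $D_p(n,k)\gtrsim1+kn^{1-p}$. If $k\ge n/4$, then $\Lambda/k\le16\tau$ by Theorem~\ref{thm:norm}, and the proposition also gives $D_p(n,k)\gtrsim k\tau^{-\gamma}$. If $k<n/4$, then $\tau\ge n/4$, and $k\tau^{-\gamma}\lesssim kn^{1-p}$ because $\gamma\ge p-1$.
\end{proof}

\subsection{The upper bound}

As in \cite{Ay}, our test vectors are sums of a sparse vector and a flat one. The first summand dominates $v$ and the second dominates $Av$.

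\begin{lem}\label{lem:glue}
Let $A$ be injective, and let $x,g\neq0$ have disjoint supports. If
\[
\frac{\norm{Ax}_p}{\norm x_p}\le\frac{\ve\eta}2\cdot\frac{\norm{Ag}_p}{\norm g_p},
\]
then some $v\neq0$ satisfies $\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}\le\abs{\supp x}\,\abs{\supp(Ag)}$.
\end{lem}

\begin{proof}
Rescale $x$ so that $\ve\norm x_p=\norm g_p$, and put $v=x+g$. Then $v$ is $(p,\ve)$-supported on $\supp x$. Also $\norm{Ax}_p\le\frac\eta2\norm{Ag}_p$, whence $\norm{Av}_p\ge\frac12\norm{Ag}_p$ and $\norm{Ax}_p\le\eta\norm{Av}_p$. Outside $\supp(Ag)$ the vectors $Av$ and $Ax$ coincide, so $Av$ is $(p,\eta)$-supported on $\supp(Ag)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:p} for $k\ge n/4$]
Put
\[
T=\min\{\tau/20,\ n^{2-p}\}.
\]
We have to show that $D_p(n,k)\lesssim nT^{-\gamma}$. By \eqref{eq:trivial} we may assume that $T$ exceeds a large constant. Then there is an admissible $t\in[T/2,T]$, and $A_{n,t}$ is $k$-Hadamard by Lemma~\ref{lem:k}.

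For $1\le s\le N$ let $x=(0,\one_{[s]})\in\C^M\oplus\C^{qN}$. By Lemma~\ref{lem:blocks}(iii), $\norm{A_{n,t}x}_p^p/\norm x_p^p\lesssim ns^{p-2}$. Comparing with \eqref{eq:g}, we find a constant $C_0\ge1$ such that Lemma~\ref{lem:glue} applies as soon as $s^{2-p}t\ge C_0n^{2-p}$. Take
\[
s=\bigl\lceil n(C_0/t)^{1/(2-p)}\bigr\rceil .
\]
Since $t\le n^{2-p}$, the number being rounded is at least $1$, so $s\lesssim nt^{-1/(2-p)}$. In particular $s\le n/17\le N$ when $T$ is large enough. Thus
\[
D_p(n,k)\le st\lesssim nt^{-\gamma}\lesssim nT^{-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:p} for $k<n/4$]
By \eqref{eq:trivial} we may assume that $n$ is large. Put $l=\lceil k\rceil$, $n'=n-l\ge2n/3$ and $T=600+Ckn^{1-p}$, where $C$ is a large constant. As $p>1$, for large $n$ we have $T\le n/10\le n'/4$. Choose $t\in[T/2,T]$ admissible for $n'$, and let
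\[
A=A_{n',t}\oplus\F_l .
\]
The right-hand side of \eqref{eq:kbound} for $A_{n',t}$ is at least $\frac n3-\frac n{20}-9\sqrt n\ge\frac n4$. Hence both summands are $k$-Hadamard, and so is $A$.

Take $g$ in the first summand as in \eqref{eq:g}, and let $x$ be a standard basis vector in the second one. Then $\norm{Ax}_p^p/\norm x_p^p=l\le2k$, while $\norm{Ag}_p^p/\norm g_p^p\gtrsim tn^{p-1}\ge Ck/2$. For $C$ large enough, Lemma~\ref{lem:glue} gives $D_p(n,k)\le t\lesssim1+kn^{1-p}$.
\end{proof}

\section{Theorem \ref{thm:two}: The case $p=2$}\label{sec:two}

In this section
\[
\kappa=\frac kn,\qquad\rho=\frac\ve{\sqrt{1-\ve^2}},\qquad\sigma=\frac\eta{\sqrt{1-\eta^2}},
\]
so that $2\kappa_*-1=\rho^2\sigma^2<1$.

\subsection{The lower bound}

\begin{prop}\label{prop:two}
Let $A$ be $k$-Hadamard with $n$ rows, where $k>n/2$. Suppose that $v\neq0$ is $(2,\ve)$-supported on $E$ and that $Av$ is $(2,\eta)$-supported on $\Sigma$. Then $\xi=(\abs E\abs\Sigma/k)^{1/2}$ satisfies
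\[
\Bigl(\xi+\frac\rho{\sqrt{2\kappa-1}}\Bigr)(\xi+\sigma)\ \ge\ 1 .
\]
\end{prop}

\begin{proof}
Put $w=Av$. The hypotheses say that $\norm{v[E^c]}_2\le\rho\norm{v[E]}_2$ and $\norm{w[\Sigma^c]}_2\le\sigma\norm{w[\Sigma]}_2$. The $\Sigma\times E$ submatrix of $A$ has Hilbert--Schmidt norm at most $\xi\sqrt k$. By Lemma~\ref{lem:HY}, the $E\times\Sigma$ submatrix of $B$ has Hilbert--Schmidt norm at most $\xi/\sqrt k$, and $\norm B_{2\to2}\le1/\sqrt k$. From $w=Av$ and $v=Bw$ we therefore get
\[
\norm{w[\Sigma]}_2\le(\xi\sqrt k+\rho\sqrt\Lambda)\norm{v[E]}_2,\qquad
\norm{v[E]}_2\le\frac{\xi+\sigma}{\sqrt k}\norm{w[\Sigma]}_2 .
\]
Multiply these inequalities and use $\Lambda/k\le1/(2\kappa-1)$, which is Theorem~\ref{thm:norm}(i).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:two}]
By \eqref{eq:trivial} it is enough to show that $D_2(n,k)\gtrsim n(\kappa-\kappa_*)^2$ for $\kappa>\kappa_*$. In this case $\theta=\rho\sigma/\sqrt{2\kappa-1}<1$, and Proposition~\ref{prop:two} yields
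\[
\xi^2+(\sigma+\sigma^{-1})\xi\ge1-\theta\ge\frac{1-\theta^2}2=\frac{\kappa-\kappa_*}{2\kappa-1}\ge\kappa-\kappa_* .
\]
Hence $\xi\ge(\kappa-\kappa_*)/(1+\sigma+\sigma^{-1})$, while $\abs E\abs\Sigma=k\xi^2\ge n\xi^2/2$.
\end{proof}

\subsection{The upper bound: a small rotation}

We use the family \eqref{eq:family} with $t$ bounded, and compose it with a rotation by a small angle $\varphi$. The rotation leaves the Gram matrix unchanged. It improves the concentration of the image at first order in $\varphi$, while the entries in the first $M$ columns grow only at second order.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:two}]
A $k$-Hadamard matrix is $k'$-Hadamard for every $k'\le k$, so we may assume that $\kappa\ge\kappa_*$. Put $\delta=\kappa-\kappa_*+n^{-1/2}$. We must show that $D_2(n,k)\lesssim n\delta^2$. By \eqref{eq:trivial} we may assume that $\delta$ is smaller than any prescribed constant; in particular, $n$ is large.

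\emph{Step 1: the parameters.} Since $\kappa_*<1$, we can fix $q$ and $c_0\in(0,1)$, depending only on $\kappa_*$, such that for small $\delta$
\begin{equation}\label{eq:room}
(1+q^{-1/2})\sqrt{\kappa(q+1)/q}\le1-c_0 .
\end{equation}
Let $t_0=(q+1)/(2-1/\kappa_*)$ and $t_1=t_0+q(q+1)$, and choose an admissible $t\in[t_0,t_1]$. Put $C_1=2\sqrt{t_1}/c_0$ and $\varphi=C_2\delta$, where the constant $C_2\ge1$ will be chosen in Step 3. Define
\[
s=\Bigl\lceil\frac{\varphi^2n}{c_0^2}\Bigr\rceil,\qquad a=\frac1{1+M^{-1/2}+C_1\varphi^2},\qquad b=\sqrt{\frac k{qN}},
\]
\[
\tilde\kappa=\frac k{a^2m},\qquad L=\frac m{2-1/\tilde\kappa}.
\]
As $\varphi^2n\ge1$, we have $s\le2\varphi^2n/c_0^2$. Since $n-m\le t_1$ and $M\asymp n$, for $\varphi\le1$ we also have
\begin{equation}\label{eq:ktilde}
0\le\tilde\kappa-\kappa_*\lesssim\delta+\varphi^2,
\end{equation}
with a constant independent of $C_2$. So for small $\delta$ we have $s\le qN$ and $\tilde\kappa\le1$, and hence $m\le L\le t_0M\le tM$. Let $A_0=A(L,a,b)$. For this matrix both terms in the maximum in \eqref{eq:invgram} equal $1/k$.

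\emph{Step 2: the rotation.} Identify $u$ with $(u,0)\in\C^n$. Let $x\in\C^n$ have $s$ coordinates equal to $s^{-1/2}$ among the last $qN$, and zeros elsewhere. Put $\zeta=k^{-1/2}A_0x$. By Lemma~\ref{lem:blocks}(i), $\zeta$ is a unit vector orthogonal to $z$, and
\[
A_0u=a\sqrt L\,z,\qquad z^*A_0=a\sqrt L\,u^*,\qquad\zeta^*A_0=\sqrt k\,x^* .
\]
Let $R$ be the unitary matrix that fixes $\{z,\zeta\}^\perp$ pointwise and satisfies
\[
Rz=\cos\varphi\,z-\sin\varphi\,\zeta,\qquad R\zeta=\sin\varphi\,z+\cos\varphi\,\zeta .
\]
We claim that
\[
A:=RA_0=A_0+a\sqrt L\,(Rz-z)u^*+\sqrt k\,(R\zeta-\zeta)x^*
\]
is $k$-Hadamard. Since $A^*A=A_0^*A_0$, only the entries have to be checked.

By Lemma~\ref{lem:blocks}(ii), \eqref{eq:room} and $n\le(q+1)N$, the entries in the last $qN$ columns of $A_0$ have modulus at most $1-c_0$. As $\norm{R\zeta-\zeta}_2\le\varphi$, the rotation changes them by at most $\varphi\sqrt{k/s}\le c_0$.

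The first $M$ columns of $A$ form the matrix
\[
a\bigl(U+\cos\varphi\,\sqrt L\,zu^*-\sin\varphi\,\sqrt L\,\zeta u^*\bigr).
\]
The first two terms in the bracket occupy disjoint rows, so their sum has entries of modulus at most $1+M^{-1/2}$. Next, $\norm\zeta_\infty\le\norm x_1/\sqrt k=\sqrt{s/k}\le2\varphi/c_0$. Hence the entries of the third term have modulus at most $\varphi\sqrt t\,\norm\zeta_\infty\le C_1\varphi^2$. The claim now follows from the choice of $a$.

\emph{Step 3: the vector.} The vector $v=x+\rho u$ is $(2,\ve)$-supported on $\supp x$, because $\rho/\sqrt{1+\rho^2}=\ve$. Since $a^2L=k/(2\tilde\kappa-1)$, the vector $A_0v$ is a positive multiple of $\cos\psi\,z+\sin\psi\,\zeta$, where
\[
\psi=\arctan\frac{\sqrt{2\tilde\kappa-1}}\rho .
\]
Therefore $Av$ is a positive multiple of $\cos(\psi-\varphi)\,z+\sin(\psi-\varphi)\,\zeta$.

For $\tilde\kappa=\kappa_*$ the angle $\psi$ would equal $\psi_*:=\arctan\sigma=\arcsin\eta$. As $\psi$ is an increasing Lipschitz function of $\tilde\kappa\ge\kappa_*$, \eqref{eq:ktilde} gives
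\[
\psi_*\le\psi\le\psi_*+C_3(\delta+\varphi^2),
\]
with $C_3\ge1$ independent of $C_2$. Choose $C_2=2C_3$, and then take $\delta$ so small that $\varphi\le\min\{1/(2C_3),\psi_*\}$. Then $0\le\psi-\varphi\le\psi_*$. Since $z$ is supported on $\Sigma=[t]$, it follows that $Av$ is $(2,\eta)$-supported on $\Sigma$. We conclude that $D_2(n,k)\le st\lesssim n\delta^2$.
\end{proof}

\section{Further remarks}

\subsection{Relations to Ayoush's examples}

By Theorem~\ref{thm:p}, for $1<p<2$ the product of the approximate support sizes can stay bounded exactly when $k\lesssim n^{p-1}$. Once their parameters are optimized, the two constructions in \cite{Ay} produce $k\asymp n^c$ for $c<3-4/p$ and for $c<\min\{p-1,1/2\}$, respectively. The second one thus reaches the optimal exponent when $p\le3/2$, and neither does when $3/2<p<2$.

The numerical search in \cite{Ay} led to $\pm1$ matrices $S_m$ of order $n=m+1$. After a change of sign of one column, their Gram matrix is $4I+(m-3)\one\one^{\!\top}$. For $m\ge3$ they are therefore cases of equality in \eqref{eq:sharp}, with $\beta=m-3$, and \eqref{eq:sharp} returns the value $k=2(m-1)/(m-2)$ computed there. More generally, equality holds for the $\pm1$ incidence matrix of any symmetric $(n,r,\lambda)$-design with $n\ge4(r-\lambda)>0$, for which $\beta=n-4(r-\lambda)$.

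\subsection{The remaining parameters}

For $p=1$ we have $D_1(n,k)\asymp k$. The lower bound is \eqref{eq:WW}. The upper bound comes from $\F_l\oplus\F_{n-l}$ and $v=e_0$ if $l=\lceil k\rceil\le n/2$, and from \eqref{eq:trivial} otherwise.

For $p>2$, the Fourier example in Section 5 of \cite{Ay} shows that $D_p(n,k)=1$ for large $n$. The same holds for $p=2$ and $\ve^2+\eta^2\ge1$. Indeed, let
\[
v=\sqrt{1-\ve^2}\,e_0+\ve(n-1)^{-1/2}(\one-e_0).
\]
The zeroth coordinate of the unit vector $n^{-1/2}\F_nv$ is $\sqrt{(1-\ve^2)/n}+\ve\sqrt{1-1/n}$. For large $n$ this is at least $\ve$, so the remaining coordinates have norm at most $\sqrt{1-\ve^2}\le\eta$.

Together with Theorems~\ref{thm:p} and~\ref{thm:two}, this gives the order of $D_p(n,k)$ for every $p\in[1,\infty)$ and all $\ve,\eta\in(0,1)$. We have not determined the best implied constants.

\end{document}
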